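\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\Res}{Res}

\title{Spheroidal duality and the joint identifiability of selection and piecewise-constant demography from the frequency spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural selection and changes in population size both distort the sample frequency spectrum (SFS), and separating the two is a central problem of population genetics. Existing identifiability theorems for variable population size assume neutrality. We study independent sites under genic selection, with an unknown piecewise-constant population history and an unknown distribution of fitness effects (DFE) of bounded support. We prove that the expected spectra for all sample sizes determine both the history and the DFE, up to scale and without any reference class of neutral sites. The DFE may have an atom at zero and is arbitrary away from zero. Next to zero it must either vanish or have a density that is a finite sum of noninteger powers times analytic functions. This class contains all finite mixtures and all truncated gamma distributions of noninteger shape. The theorem becomes false if integer powers are allowed: a population that declined once can have exactly the same spectra as a constant population with another DFE. We prove that a neutral reference class restores identifiability in this larger class. We also treat the folded SFS when no mutations are beneficial, and show that a finite sample suffices for compact families of point-mass and noninteger-shape truncated gamma mixtures. The proofs use the self-duality of the Wright--Fisher diffusion to turn one equality of spectra into an infinite system of Volterra equations.
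\end{abstract}

\section{Introduction}

Genetic variation in a population reflects both its demographic history and the selection acting on new mutations. The two can leave similar traces. Population growth and purifying selection, for example, both produce an excess of rare variants, and ignoring selection biases demographic estimates \cite{johri21}. It is therefore important to know whether the data can separate the two forces, even in principle.

Much of the inference is based on the sample frequency spectrum (SFS), the distribution of the number of mutant copies at a polymorphic site. In the Poisson random field model \cite{sawyer}, the expected SFS depends on the population size history and on the distribution of fitness effects (DFE) of new mutations. Standard methods fit a history with few epochs, using sites that are assumed to be neutral, and estimate a DFE for the other sites \cite{williamson,keightley,boyko}. A reliably neutral class of sites is not always available, and this has motivated simulation-based methods that estimate history and selection together \cite{johri20}.

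Identifiability theory has concentrated on neutral sites. Myers, Fefferman and Patterson \cite{myers} showed that the neutral SFS does not determine an arbitrary history. Bhaskar and Song \cite{bs} proved that it does determine a history made of finitely many simple pieces; for $K$ constant pieces, a sample of size $2K$ suffices. Later work studied estimation error \cite{terhorst}, multiple mergers \cite{spence} and the geometry of the set of spectra \cite{rosen}. These results rest on a time change that makes the SFS linear in the history, and no such time change exists under selection. The selected SFS can be computed for a variable population size \cite{evans,zivkovic}, but we know of no identifiability theorem for it, even when the history is given. When the population size is known to be constant, identifiability of the DFE reduces to uniqueness of the Laplace transform.

Here we prove such theorems for genic selection, piecewise-constant histories with any finite number of pieces, and DFEs of bounded support. The answer depends on the behavior of the DFE next to zero. Suppose that the competing DFEs either vanish there or behave like noninteger powers, in the sense of Definition~\ref{def:reg}. Then the spectra of a single class of sites, for all sample sizes, determine both the history and the DFE (Theorem~\ref{thm:joint}). If integer powers are admitted, demography and selection can be exactly confounded (Theorem~\ref{thm:counter}). Unlike the example in \cite{myers}, this one involves no oscillation: it needs only one size change and one selection coefficient. A neutral reference class removes the confounding (Theorem~\ref{thm:ref}). This establishes identifiability for the usual two-class design with truncated gamma, truncated exponential and binned DFEs.

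The proofs have three ingredients. The first is classical. The eigenfunctions of the diffusion with genic selection are spheroidal wave functions \cite{kimura}, and these are also eigenfunctions of a finite Laplace transform \cite{flammer,slepian}. In probabilistic terms, the diffusion is self-dual \cite{athreya}. We use this fact to rewrite an equality of spectra as a Volterra equation for the two DFEs. One equation cannot determine two unknown measures, and its leading coefficient may vanish. The second ingredient is the observation that the duality can be applied repeatedly. Analytic continuation around the selection coefficient zero turns each Volterra equation into another one. The third ingredient is an asymptotic analysis showing that, for two different histories, the resulting infinite system has full rank at every nonzero selection coefficient.

Section~\ref{sec:results} describes the model and states the results. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:disc} discusses consequences and limitations.

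\section{Main results}\label{sec:results}

\subsection{Model and notation}

A \emph{history} is a right-continuous, piecewise-constant function $N:[0,\infty)\to(0,\infty)$ with finitely many pieces. Its argument is time before the present, and $N=2\eta$ in the notation of \cite{bs}. Write $w(x)=x(1-x)$. Sites evolve independently under the infinite-sites model. The frequency of a mutation with selection coefficient $s$ is a diffusion with generator $w(N^{-1}\partial_x^2+s\partial_x)$. Per unit mutation rate, the expected density $\phi$ of such mutations at frequency $x$ satisfies
\begin{equation}\label{eq:pde}
\dot\phi=N^{-1}(w\phi)''-s(w\phi)',\qquad (w\phi)(0+)=N,\qquad (w\phi)(1-)=0,
\end{equation}
where the dot is the derivative in forward time \cite[equations (21)--(22)]{evans}. A constant size $N$ has the equilibrium $Ne_{Ns}$, where
\[
e_z(x)=\frac{e^z-e^{zx}}{(e^z-1)\,w(x)},\qquad e_0(x)=\frac1x .
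\]
The population is at equilibrium during its oldest epoch. We denote the present-day solution by $\phi^N_s$.

A \emph{DFE} is a nonzero finite measure $Q$ on $\R$ with bounded support. Its total mass is the mutation rate. For a model $(N,Q)$, put
\[
\Phi(x)=\int\phi^N_s(x)\,Q(ds),\qquad
\gamma_{n,b}=\binom nb\int_0^1x^b(1-x)^{n-b}\Phi(x)\,dx .
\]
The \emph{expected SFS} for sample size $n$ has entries $\xi_{n,b}=\gamma_{n,b}/\sum_{i=1}^{n-1}\gamma_{n,i}$, for $1\le b\le n-1$. Knowing it is equivalent to knowing the moments of $w\Phi$ of orders $0,\dots,n-2$ up to a common factor. Hence two models have the same expected SFS for all $n$ if and only if their functions $\Phi$ are proportional.

Changing the unit of time gives
\begin{equation}\label{eq:scale}
\phi^{cN(\cdot/c)}_{s/c}=c\,\phi^N_s,\qquad c>0 .
\end{equation}
We call $(N,Q)$ and $(\wt N,\wt Q)$ \emph{equivalent} if, for some $c>0$, $\wt N=cN(\cdot/c)$ and $\wt Q$ is a positive multiple of the image of $Q$ under $s\mapsto s/c$. Equivalent models have the same SFS. Every model is equivalent to one with a \emph{normalized} history, meaning $N(0)=1$.

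\subsection{Classes of fitness distributions}

\begin{definition}[Regular and fractional measures]\label{def:reg}
A finite signed measure with bounded support is \emph{regular} if, for some $\delta>0$, it has on each of $(-\delta,0)$ and $(0,\delta)$ a density of the form
\[
\sum_l|s|^{\alpha_l-1}g_l(s).
\]
Here the sum is finite and possibly empty, $\alpha_l>0$, and each $g_l$ is a power series converging for $|s|<\delta$. The two intervals may have different sums. The measure is \emph{fractional} if the sums can be chosen so that no $\alpha_l$ is an integer.
\end{definition}

Neither condition restricts the mass at zero or the measure outside $(-\delta,\delta)$. The number $\delta$ and the exponents need not be known. A DFE that gives no mass to some punctured neighborhood of zero is fractional, so every finitely supported DFE is fractional. So is a gamma distribution of noninteger shape, reflected or not, truncated at any point. The regular class also contains truncated exponential and normal distributions, and distributions that are uniform on finitely many bins. Both classes are closed under finite mixtures.

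\subsection{Identifiability results}

The main theorem uses one class of sites, of which an unknown fraction, possibly zero, is neutral.

\begin{theorem}[Joint identifiability]\label{thm:joint}
Let $N,\wt N$ be piecewise-constant histories and let $Q,\wt Q$ be fractional DFEs. If $(N,Q)$ and $(\wt N,\wt Q)$ have the same expected SFS for every sample size, then they are equivalent.
\end{theorem}

With a separate class of neutral sites, integer exponents can be admitted.

\begin{theorem}[Identifiability with a neutral reference]\label{thm:ref}
Let $N,\wt N$ be piecewise-constant histories with at most $K$ pieces and let $Q,\wt Q$ be regular DFEs. Suppose that the neutral models $(N,\delta_0)$ and $(\wt N,\delta_0)$ have the same expected SFS for one sample size $n\ge2K$. If $(N,Q)$ and $(\wt N,\wt Q)$ have the same expected SFS for every sample size, then they are equivalent.
\end{theorem}

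Next consider models with $K$ epochs whose DFE is a weighted sum of $J$ components. Each component is either a point mass $\delta_{s_i}$ or a truncated gamma measure, that is, the image of $y^{\alpha_i-1}e^{-\beta_iy}\,dy$ on $(0,1)$ under $y\mapsto s_iy$. A \emph{compact family} is obtained by fixing the type of each component and letting each parameter range over a compact interval. We require that sizes, epoch durations and shapes $\alpha_i$ are positive, that no shape interval contains an integer, and that the weights are nonnegative and never all zero. Adjacent sizes may coincide, and so may components.

\begin{corollary}[Finite samples]\label{cor:finite}
For each compact family there is a finite $n_0$ such that any two of its models with the same expected SFS for one sample size $n\ge n_0$ are equivalent.
\end{corollary}

\subsection{Extension to the folded frequency spectrum}

When the ancestral allele is unknown, one observes the \emph{folded} SFS, which pools the counts $b$ and $n-b$.

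\begin{theorem}\label{thm:folded}
If $Q$ and $\wt Q$ are supported in $(-\infty,0]$, then Theorems~\ref{thm:joint} and~\ref{thm:ref} hold for the folded SFS, with $n\ge4K-2$ in place of $n\ge 2K$.
\end{theorem}

The sign restriction cannot be dropped. Since $e_s(x)+e_{-s}(1-x)=1/w(x)$, the DFEs $\delta_s+\delta_{-s}$ and $\delta_0$ have the same folded spectra in a constant population.

\subsection{A counterexample with integer exponents}

The last result shows that Theorem~\ref{thm:joint} fails if even one of the two DFEs is only assumed to be regular.

\begin{theorem}[Exact confounding]\label{thm:counter}
Fix $M>1$ and a DFE $Q$ supported in a compact subset of $[-2,0)$. Let $N_T$ equal $1$ on $[0,T)$ and $M$ on $[T,\infty)$. For every sufficiently large $T$ there is a regular DFE $\wt Q$, supported in $[-2,0]$, such that $(N_T,Q)$ and the constant-size model $(1,\wt Q)$ have the same function $\Phi$. In particular, they have the same expected SFS for every sample size.
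\end{theorem}

For $Q=\delta_s$, the measure $\wt Q$ consists of an atom at $s$ and a positive analytic density on $(s,0)$. A size decline is thus reproduced exactly by adding mutations of weaker effect.

\section{Proofs}\label{sec:proofs}

Throughout, $C$ denotes a positive constant and $c$ a nonzero constant, both of which may change from line to line. Fix $R$ so that $[-R,R]$ contains all selection coefficients under discussion.

\subsection{Spheroidal functions}

Put $\langle f,g\rangle=\int_0^1fgw\,dx$, and let $P_0,P_1,\dots$ be the orthonormal polynomials for this product, with leading coefficients $\Lambda_k>0$. They are multiples of the Jacobi polynomials $P_k^{(1,1)}(2x-1)$, which are derivatives of Legendre polynomials. We use the following standard facts \cite[Chapter IV and Theorems 8.21.7--8.21.8]{szego}.
\begin{itemize}
\item[(P1)] We have $-(wP_k)''=(k+1)(k+2)P_k$, $P_k(1)^2=(k+1)(k+2)(2k+3)$ and $\Lambda_k=c4^k(1+O(1/k))$. On compact subsets of $\C$, $|P_k|\le C^{k+1}$.
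\item[(P2)] The number $\langle wP_i,P_k\rangle$ is $1/8+O(1/k)$ if $i=k$, is $-1/16+O(1/k)$ if $i=k\pm2$, and is zero otherwise. Also $\int_0^1P_k^2\,dx=4k+6$ and $\int_0^1P_kP_{k\pm2}\,dx=4k+O(1)$.
\item[(P3)] For fixed $y=\cos^2(\theta/2)$ with $0<\theta<\pi$, both $P_k(y)$ and $P_k'(y)/k$ have the form $c\cos(k\theta+\vartheta)+o(1)$. Uniformly on compact subsets of $(1,\infty)$, $P_k(y)\sim A(y)\zeta(y)^k$, where $A$ is positive and continuous, $\zeta>1$ and $\zeta'>0$.
\end{itemize}

For real $s$, the operator
\[
H\psi=-(w\psi)''+\tfrac14s^2w\psi
\]
is a bounded self-adjoint perturbation of the operator in (P1). Let $2\le\mu_0<\mu_1<\cdots$ be its eigenvalues and $\psi_k$ its orthonormal eigenfunctions. The dependence on $s$ is usually suppressed.

The eigenvalue equation has exponents $0$ and $-1$ at each of its two finite singular points $0$ and $1$. Only the solution with exponent $0$ is square integrable. The eigenvalues are therefore simple, and each $\psi_k$ is entire and nonzero at $0$ and $1$. We take $\psi_k(1)>0$. By continuity in $s$, $\psi_k(1-x)=(-1)^k\psi_k(x)$ and $\psi_0>0$ on $[0,1]$. The functions
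\[
u_k=e^{sx/2}\psi_k,\qquad v_k=we^{-sx/2}\psi_k
\]
satisfy
\[
(wu_k)''-s(wu_k)'=-\mu_ku_k,\qquad w(v_k''+sv_k')=-\mu_kv_k,\qquad \int_0^1u_iv_k\,dx=\delta_{ik}.
\]

The integral equation in the next lemma is classical \cite{flammer}. We include its short proof together with the estimates that we need.

\begin{lemma}\label{lem:sph}
There is an open rectangle $U=-U\subset\C$ containing $[-R,R]$ on which all $\mu_k$ and $\psi_k$ are holomorphic in $s$, and on which the following hold uniformly as $k\to\infty$.
\begin{itemize}
\item[(a)] $\mu_k=(k+1)(k+2)+s^2/32+O(1/k)$.
\item[(b)] $\psi_k=\sum_rd_rP_{k+2r}$, where $d_0=1+O(|s|^4/k^2)$ and $|d_r|\le C(C|s|^2/k)^{|r|}$.
\item[(c)] For every $k$ and every $x\in\C$,
\begin{equation}\label{eq:dual}
\int_0^1e^{sxy}v_k(y)\,dy=e^{-s/4}\ell_k(s)\,u_k(x),
\end{equation}
where $\ell_k(s)/s^k$ is even, holomorphic and nowhere zero on $U$. Moreover,
\[
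\ell_k(s)=\frac{s^k}{k!\,\Lambda_k^2}\bigl(1+O(1/k)\bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The perturbation has norm at most $|s|^2/16$, and the $k$th unperturbed eigenvalue is at distance at least $2k+2$ from the others. For large $k$, analytic perturbation theory \cite[Chapter VII]{kato} gives holomorphic $\mu_k,\psi_k$ on $|s|<R+1$, with $\langle\psi_k,\psi_k\rangle=1$, $\mu_k=(k+1)(k+2)+O(1)$ and $\|\psi_k-P_k\|=O(1/k)$. The finitely many remaining eigenvalues are simple for real $s$, so they and their eigenfunctions extend to a thin rectangle.

The eigenvalue equation reads
\[
\bigl[\mu_k-(k+2r+1)(k+2r+2)\bigr]d_r=\frac{s^2}4\sum_{|r'-r|\le1}\langle wP_{k+2r},P_{k+2r'}\rangle d_{r'} .
\]
For large $k$ and $r\ne0$, the bracket has modulus at least $k$. Hence $\sup_{|r|\ge m+1}|d_r|\le(C|s|^2/k)\sup_{|r|\ge m}|d_r|$. Together with $\sum d_r^2=1$, this gives (b). The equation for $r=0$ gives (a). For $r=\pm1$ the bracket is $\mp4k+O(1)$, so $d_1+d_{-1}=O(|s|^2/k^2)$. By (P2) and the Cauchy--Schwarz inequality,
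\begin{equation}\label{eq:norm}
\int_0^1\psi_k^2\,dx=4k+6+O(|s|^2/k).
\end{equation}

Let $f(x)$ be the left side of \eqref{eq:dual}, with $s\ne0$ real. Since $(\partial_y^2-s\partial_y)e^{sxy}=-s^2w(x)e^{sxy}$, integration by parts gives
\begin{equation}\label{eq:parts}
s^2w(x)f(x)=\mu_k\int_0^1e^{sxy}\frac{v_k(y)}{w(y)}\,dy+v_k'(1)e^{sx}-v_k'(0).
\end{equation}
Applying $\partial_x^2-s\partial_x$ yields $(wf)''-s(wf)'=-\mu_kf$. As $f$ is entire, it is a multiple of $u_k$. This proves \eqref{eq:dual}, which extends to $U$ by analyticity. With $X=x-\frac12$ and $Y=y-\frac12$, it takes the symmetric form
\[
\int_0^1e^{sXY}\psi_k(y)w(y)\,dy=\ell_k\psi_k(x).
\]
Differentiating $k$ times in $x$ and letting $s\to0$ shows that $\ell_k/s^k\to1/(k!\Lambda_k^2)$. Now differentiate in $s$ and pair with $\psi_k$. The kernel is symmetric and satisfies $s\partial_se^{sXY}=X\partial_xe^{sXY}$, so
\[
s\,\ell_k'(s)=\ell_k\,\langle X\psi_k',\psi_k\rangle=\ell_k\Bigl(\frac14\int_0^1\psi_k^2\,dx-\frac32\Bigr).
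\]
The last factor is even and holomorphic in $s$, equals $k$ at $s=0$, and is $k+O(|s|^2/k)$ by \eqref{eq:norm}. Integrating this differential equation proves (c).
\end{proof}

By (b), $\psi_k(1)\sim P_k(1)$ and $|\psi_k|\le C^{k+1}$ on compact sets. Also, for fixed real $s$, (P3) holds with $\psi_k$ in place of $P_k$.

\subsection{The spectrum and its dual kernels}

Let $N$ be normalized, with $N=1$ on $[0,\tau)$, and put $N^*=N(\tau+\cdot)$. During this most recent epoch, \eqref{eq:pde} shows that $\int\phi v_k\,dx$ has time derivative $-\mu_k\int\phi v_k\,dx+\psi_k(0)$. Thus $\int e_sv_k\,dx=\psi_k(0)/\mu_k$, and the solution is
\begin{equation}\label{eq:series}
\phi_s^N=e_s+\sum_{k\ge0}a_k(s)u_k,\qquad
a_k(s)=e^{-\tau\mu_k}\int_0^1(\phi_s^{N^*}-e_s)v_k\,dx .
\end{equation}
All $a_k$ vanish if $N$ is constant. Otherwise we take $\tau$ to be the first change point, unless stated differently.

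We use \eqref{eq:scale} and induct on the number of pieces, making $U$ thinner if necessary. This gives $|a_k|\le Ce^{-\tau k^2}$, and shows that $\phi_s^N(x)-N(0)/x$ is holomorphic on $U\times\C$ for any history. In particular, $\phi_s^{N^*}-e_s=(N(\tau)-1)e_s+f$ with $f$ entire. Since $\int fv_k\,dx=\mu_k^{-1}\langle H(e^{-sx/2}f),\psi_k\rangle=O(k^{-2})$, we obtain, locally uniformly on $U$,
\begin{equation}\label{eq:ak}
a_k=e^{-\tau\mu_k}\Bigl[(N(\tau)-1)\frac{\psi_k(0)}{\mu_k}+O(k^{-2})\Bigr],
\qquad \frac{\psi_k(0)}{\mu_k}\sim c(-1)^kk^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:peel}
If $\phi_s^N=\phi_s^{\wt N}$ for one real $s$, then $N=\wt N$.
\end{lemma}

\begin{proof}
The poles at $x=0$ give $N(0)=\wt N(0)$, and we may rescale so that both equal $1$. If both histories are constant, we are done. Otherwise let $\tau$ be the first time at which either changes, and use this $\tau$ in \eqref{eq:series} for both. The coefficients $a_k$ agree, so $N(\tau)=\wt N(\tau)$ by \eqref{eq:ak}. The difference $\phi_s^{N^*}-\phi_s^{\wt N^*}$ is then entire, and its integral against every $v_k$ is zero. It vanishes because the $\psi_k$ are complete. Induction on the total number of change points finishes the proof.
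\end{proof}

For a normalized history and $s\in U\setminus\{0\}$, define
\begin{gather*}
t_k=\frac{(-1)^k\mu_k}{s^3\ell_k^2},\qquad
F_0(s,x)=\phi^N_s(x)-\frac1x,\qquad
F_j(s,x)=\sum_ka_kt_k^ju_k(x)\quad(j\ge1),\\
\kappa_j(s,z)=\one_{\{j=0\}}\frac{e^{s-z}-1}{e^s-1}+\sum_ka_kt_k^j\,\frac{e^{s/4}v_k(z/s)}{s\,\ell_k}\quad(j\ge0).
\end{gather*}
On compact subsets of $(U\setminus\{0\})\times\C$, the factors multiplying $a_k$ are bounded by $e^{O(k\log k)}$. These series therefore define holomorphic functions. Note that $\kappa_j(s,s)=0$ and $\kappa_0(s,0)=1$. The slope on the diagonal is
\begin{equation}\label{eq:B}
B_j(s):=\partial_z\kappa_j(s,z)\big|_{z=s}
=\frac{\one_{\{j=0\}}}{1-e^s}-\frac{e^{-s/4}}{s^2}\sum_k\frac{a_k\psi_k(1)}{\ell_k}\,t_k^j .
\end{equation}

The next lemma links $F_0,\kappa_0,F_1,\kappa_1,\dots$ in a chain. The exponential kernels in it do not depend on $s$, so the relations survive integration against an unknown DFE.

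\begin{lemma}\label{lem:chain}
For all $j\ge0$,
\begin{align}
F_j(s,x)&=\int_0^se^{zx}\kappa_j(s,z)\,dz,\label{eq:chain1}\\
(\partial_z^2+\partial_z)\kappa_j(s,z)&=-\int_0^1e^{-zy}w(y)F_{j+1}(s,y)\,dy.\label{eq:chain2}
\end{align}
\end{lemma}

\begin{proof}
The first term of $\kappa_0$ contributes $e_s(x)-1/x$ to \eqref{eq:chain1}, by direct integration. It is annihilated by $\partial_z^2+\partial_z$. For the other terms, \eqref{eq:chain1} is \eqref{eq:dual} with $z=sy$. Next,
\[
(\partial_z^2+\partial_z)v_k(z/s)=-\frac{\mu_k}{s^2}\,e^{-z/2}\psi_k(z/s).
\]
The function $\psi_k$ is even in $s$. So \eqref{eq:dual}, with $-s$ in place of $s$ and $x=z/s$, gives
\[
e^{-z/2}\psi_k(z/s)=\frac{(-1)^ke^{-s/4}}{\ell_k(s)}\int_0^1e^{-zy}w(y)u_k(y)\,dy .
\]
Summing over $k$ proves \eqref{eq:chain2}.
\end{proof}

\subsection{An infinite system of Volterra equations}

In this subsection we consider $d$ normalized histories, where $d$ is $1$ or $2$. We regard $F_j,\kappa_j,B_j$ as row vectors with one entry for each history. Let $\nu$ be a column vector of $d$ finite signed measures on $[-R,R]$, and put
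\[
D_j(z)=\int_{s<z}\kappa_j(s,z)\,\nu(ds)\quad(z<0),\qquad
D_j(z)=\int_{s>z}\kappa_j(s,z)\,\nu(ds)\quad(z>0).
\]
These functions are continuous on $\R\setminus\{0\}$, because $\kappa_j(s,s)=0$.

\begin{lemma}\label{lem:volterra}
\begin{itemize}
\item[(a)] If $\int F_0(s,x)\,\nu(ds)=0$ for all $x\in(0,1)$, then $D_0=0$.
\item[(b)] If $D_0=0$ and the entries of $\nu$ are fractional, then $D_j=0$ for all $j$.
\item[(c)] If $D_j=0$ for all $j$, and the vectors $B_j(s)$, $j\ge0$, span $\R^d$ for each nonzero $s\in[-R,R]$, then $\nu$ is concentrated at zero.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The identity holds for all $x\in\C$ by analyticity. Fix a small $\varepsilon>0$. By \eqref{eq:chain1},
\begin{equation}\label{eq:type}
|F_j(s,x)|\le C_{j,\varepsilon}\,e^{\varepsilon|x|}\qquad(|s|=\varepsilon,\ x\in\C).
\end{equation}
For $j=0$, the maximum principle extends this bound to $|s|\le\varepsilon$. Thus $\int_{|s|>\varepsilon}F_0\,d\nu$ has exponential type at most $\varepsilon$ in $x$. By \eqref{eq:chain1} it equals $\int e^{zx}E_\varepsilon(z)\,dz$, where $E_\varepsilon$ is bounded, has compact support, and equals $\operatorname{sgn}(z)D_0(z)$ for $|z|>\varepsilon$. By the Paley--Wiener theorem, $E_\varepsilon$ vanishes outside $[-\varepsilon,\varepsilon]$. Since $\varepsilon$ is arbitrary, $D_0=0$.

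(b) Assume that $D_j=0$ on $(-\infty,0)$. We prove the same for $D_{j+1}$; the positive half-line is treated in the same way. Write the density of $\nu$ at $s=-\sigma$, for $0<\sigma<\delta$, as $\sum_l\sigma^{\alpha_l-1}g_l(\sigma)$ with vector-valued $g_l$. We may assume that the disc $|s|<\delta$ lies in $U$. For $f$ holomorphic on $U\setminus\{0\}$, define Hadamard's finite-part integral
\[
\mathcal I(f)=\int_{s<-\varepsilon}f\,d\nu+\sum_l\frac1{e^{2\pi i\alpha_l}-1}\oint f(-\sigma)g_l(\sigma)\sigma^{\alpha_l-1}\,d\sigma .
\]
The contour is $\sigma=\varepsilon e^{i\theta}$, $0\le\theta\le2\pi$. Differentiation shows that $\mathcal I(f)$ does not depend on $\varepsilon\in(0,\delta)$.

The function $G(z)=\mathcal I(\kappa_j(\cdot,z))$ is entire. Evaluate it at $z=-\varepsilon$, using the same $\varepsilon$ in $\mathcal I$. Since $D_j(-\varepsilon)=0$,
\begin{equation}\label{eq:mono}
G(-\varepsilon)=\sum_l\varepsilon^{\alpha_l}h_l(\varepsilon),\qquad
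h_l(\varepsilon)=\frac{i}{e^{2\pi i\alpha_l}-1}\int_0^{2\pi}\kappa_j(-\varepsilon e^{i\theta},-\varepsilon)\,g_l(\varepsilon e^{i\theta})\,e^{i\alpha_l\theta}\,d\theta .
\end{equation}
Each $h_l$ is holomorphic and single-valued for complex $0<|\varepsilon|<\delta$. Continuing \eqref{eq:mono} $m$ times around zero multiplies the $l$th term by $e^{2\pi im\alpha_l}$ and leaves the left side unchanged. No $\alpha_l$ is an integer, so averaging over $m$ gives $G=0$.

By \eqref{eq:chain2} and uniqueness of the Laplace transform, $\mathcal I(F_{j+1}(\cdot,x))=0$ for $x\in(0,1)$, and hence for all $x\in\C$. The contour terms in this identity are $O(e^{\varepsilon|x|})$ by \eqref{eq:type}. The argument in (a) now shows that $D_{j+1}(z)=0$ for $z<-\varepsilon$, and $\varepsilon$ is arbitrary.

(c) Suppose that $s_*=\min\operatorname{supp}\nu<0$. Differentiating $D_j=0$ twice, in the sense of distributions, gives
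\[
B_j(z)\,\nu(dz)=-\Bigl(\int_{s<z}\partial_z^2\kappa_j(s,z)\,\nu(ds)\Bigr)dz\qquad(z<0).
\]
Choose $d$ indices $j$ whose rows $B_j(z)$ form an invertible matrix at $z=s_*$, and hence near $s_*$. For small $\varepsilon$, the total variation $V$ of $\nu$ on $[s_*,s_*+\varepsilon]$ then satisfies $V\le C\varepsilon V$. Thus $V=0$, which contradicts the definition of $s_*$. The same argument excludes $\max\operatorname{supp}\nu>0$.
\end{proof}

\subsection{The system has full rank}

By \eqref{eq:B}, the numbers $B_j(s)$ are essentially the moments of a signed measure on the points $t_k$. These points grow too quickly for the usual uniqueness theorems for moments to apply. The following lemma uses the asymptotic form of the weights instead.

\begin{lemma}\label{lem:window}
Let $r$ and $h$ be real linear combinations of $y\log y$, $y$, $\log y$ and $1$, where the coefficient of $y\log y$ in $h$ is $2$. Let $q(k)=\sum_\theta q_\theta e^{ik\theta}$ be a finite nonempty sum, with $q_\theta\ne0$ and frequencies distinct modulo $2\pi$. Suppose that $\tau>0$, that the $t_k$ are real and nonzero, and that
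\[
x_k=e^{-\tau k^2+r(k)}\bigl(q(k)+o(1)\bigr),\qquad \log|t_k|=h(k)+O(1/k).
\]
Then $\sum_kx_kt_k^j\ne0$ for some even $j\ge2$.
\end{lemma}

\begin{proof}
Throughout the proof, $j$ is large and even. Put $E_j(y)=-\tau y^2+r(y)+jh(y)$. Then $E_j'=h'\,(j-L)$, where $L=(2\tau y-r')/h'$ satisfies
\[
L\sim\frac{\tau y}{\log y},\qquad L'\sim\frac{\tau}{\log y},\qquad L''=O\Bigl(\frac1{y\log^2y}\Bigr).
\]
Fix $y_0$ beyond which $h'$ and $L'$ are positive, and define $y_j>y_0$ by $L(y_j)=j$. The first derivative of $L^{-1}$ tends to infinity and its second derivative tends to zero. Hence the steps $\Delta_j=y_{j+2}-y_j$ satisfy
\begin{equation}\label{eq:steps}
\Delta_j\to\infty,\qquad \Delta_{j+2}-\Delta_j\to0 .
\end{equation}

Uniformly for $y\ge y_j/2$ we have $j/y\to0$ and $E_j''(y)\to-2\tau$. Therefore, uniformly for $k\ge y_j/2$,
\[
e^{-E_j(y_j)}x_kt_k^j=\bigl(q(k)+o(1)\bigr)\,e^{-(\tau+o(1))(k-y_j)^2}.
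\]
Since $E_j$ increases on $[y_0,y_j]$, the corresponding terms with $k<y_j/2$ are each at most $\exp(-\tau y_j^2/8+O(j))$ in modulus. Their sum is negligible. Thus
\[
e^{-E_j(y_j)}\sum_kx_kt_k^j=\Theta(y_j)+o(1),\qquad
\Theta(y)=\sum_{k\in\mathbb Z}q(k)e^{-\tau(k-y)^2}.
\]
It remains to show that $\Theta(y_j)$ does not tend to zero.

By Poisson summation, $\Theta(y)=\sum_\omega f_\omega e^{i\omega y}$. Here $\omega$ runs over the distinct numbers $\theta+2\pi m$, $m\in\mathbb Z$, and $f_\omega=q_\theta\sqrt{\pi/\tau}\,e^{-\omega^2/(4\tau)}$. Fix one frequency $\omega_0$. Choose a finite set $\Omega$ of other frequencies such that the $|f_\omega|$ outside $\Omega\cup\{\omega_0\}$ sum to less than $|f_{\omega_0}|/4$.

The trigonometric polynomial $\prod_{\omega\in\Omega}(1-e^{i(\omega-\omega_0)\Delta})$ is not identically zero, so it does not tend to zero as $\Delta\to\infty$. By \eqref{eq:steps}, there are $\epsilon>0$ and infinitely many $j$ with $|1-e^{i(\omega-\omega_0)\Delta_j}|\ge\epsilon$ for all $\omega\in\Omega$. Also $y_{j+2m}=y_j+m\Delta_j+o(1)$ for fixed $m$. Summing geometric series along these $j$, we obtain for fixed $p$
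\[
\Bigl|\frac1p\sum_{m=0}^{p-1}\Theta(y_{j+2m})e^{-i\omega_0y_{j+2m}}-f_{\omega_0}\Bigr|
\le\frac{2}{p\epsilon}\sum_\omega|f_\omega|+\frac{|f_{\omega_0}|}4+o(1).
\]
For large $p$, this is incompatible with $\Theta(y_j)\to0$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $N,\wt N$ be normalized histories with slopes $B_j,\wt B_j$, and let $s\ne0$ be real. If $\beta B_j(s)=\wt\beta\wt B_j(s)$ for all $j\ge0$, with $\beta,\wt\beta\in\R$, then $\beta=\wt\beta$. If this common value is nonzero, then $N=\wt N$.
\end{lemma}

\begin{proof}
Put $b_k=\beta a_k-\wt\beta\wt a_k$ and $x_k=b_k\psi_k(1)/\ell_k$. It suffices to prove that all $b_k$ vanish. Indeed, \eqref{eq:B} with $j=0$ then gives $\beta=\wt\beta$. If $\beta\neq0$, it follows that $\phi_s^N=\phi_s^{\wt N}$, and Lemma~\ref{lem:peel} applies.

By \eqref{eq:B}, $\sum_kx_kt_k^j=0$ for all $j\ge1$. By Lemma~\ref{lem:sph} and Stirling's formula, the $t_k$ satisfy the hypothesis of Lemma~\ref{lem:window}. We show that either all $b_k$ vanish or the $x_k$ also satisfy that hypothesis, which is impossible.

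Call a history \emph{active} if it is nonconstant and its coefficient, $\beta$ or $\wt\beta$, is nonzero. If neither is active, all $b_k$ vanish. Otherwise let $\tau$ be the first time at which an active history changes.

\emph{Case 1: only one active history changes at $\tau$, or both do and $\beta(N(\tau)-1)\ne\wt\beta(\wt N(\tau)-1)$.} By \eqref{eq:ak}, $b_k\sim c(-1)^kk^{-1/2}e^{-\tau\mu_k}$. Lemma~\ref{lem:sph} shows that $x_k$ has the required form, with $q(k)=c(-\operatorname{sgn}s)^k$.

\emph{Case 2: both histories are active, both change at $\tau$, and $\beta(N(\tau)-1)=\wt\beta(\wt N(\tau)-1)$.} Put $M=N(\tau)$ and $\wt M=\wt N(\tau)$; neither equals $1$. By \eqref{eq:scale} and \eqref{eq:chain1},
\[
\phi_s^{N^*}(x)=\frac Mx+s\int_0^Me^{sxy}p(y)\,dy,
\]
where $p$ is entire, $p(0)=M$ and $p(M)=0$. Let $\wt p$ and $p_e$ be the corresponding functions for $\phi_s^{\wt N^*}$ and $e_s$, and put
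\[
f=\beta p\,\one_{[0,M]}-\wt\beta\wt p\,\one_{[0,\wt M]}-(\beta-\wt\beta)p_e\one_{[0,1]} .
\]
The function $f$ is continuous on $[0,\infty)$. The assumption of this case says that $f(0)=0$ and that the multiples of $1/x$ cancel in $b_k$. By \eqref{eq:dual} and \eqref{eq:series},
\[
x_k=se^{-s/4}e^{-\tau\mu_k}\psi_k(1)\,I_k,\qquad I_k=\int_0^\infty e^{sy/2}f(y)\psi_k(y)\,dy .
\]
If $M=\wt M$ and $\beta p=\wt\beta\wt p$, then evaluation at zero gives $\beta=\wt\beta$. Hence $f=0$ and all $b_k$ vanish. Otherwise $f$ fails to be analytic at $M$, and there are two possibilities.

Suppose first that the support of $f$ has right endpoint $y_*>1$. Then $f(y)\sim c(y_*-y)^m$ as $y\uparrow y_*$, for some integer $m\ge1$. For any $y'\in(1,y_*)$, the interval $[0,y']$ contributes $O(\zeta(y')^k)$ to $I_k$. Laplace's method and (P3) give $I_k\sim ck^{-m-1}\zeta(y_*)^k$. So $x_k$ has the required form, with constant $q$.

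Suppose instead that $f$ is supported in $[0,1]$. Then $f(0)=f(1)=0$, so $g=e^{sy/2}f/w$ is piecewise analytic on $[0,1]$, up to the endpoints of each piece. It fails to be analytic at $M\in(0,1)$, and $I_k=\langle g,\psi_k\rangle$. For any such piecewise analytic function, integration by parts gives
\[
\mu_k\langle g,\psi_k\rangle=\langle Hg,\psi_k\rangle+\sum_yw(y)^2\bigl([g]_y\,\psi_k'(y)-[g']_y\,\psi_k(y)\bigr).
\]
Here $H$ is applied piecewise, $y$ runs over the interior break points, and $[\,\cdot\,]_y$ denotes a jump. Let $m$ be the least order of a derivative of $g$ that has a jump, and put $l=\lfloor m/2\rfloor$. Applying the identity $l+1$ times gives
\[
\mu_k^{l+1}I_k=\begin{cases}\sum_yc_y\psi_k'(y)+O(1),&m\text{ even},\\[2pt] \sum_yc_y\psi_k(y)+o(1),&m\text{ odd}.\end{cases}
\]
The numbers $c_y=\pm w(y)^{l+2}[g^{(m)}]_y$ are not all zero, and we used $\langle H^{l+1}g,\psi_k\rangle\to0$. Different points $y$ have different angles $\theta\in(0,\pi)$ in (P3). Hence $I_k=k^{-m-1}(q(k)+o(1))$ for a nonzero trigonometric sum $q$, and again $x_k$ has the required form.
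\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Passing to equivalent models, we may assume that both histories are normalized and that $\Phi=\wt\Phi$. The poles at $x=0$ show that $Q$ and $\wt Q$ have the same mass. Lemma~\ref{lem:volterra}(a) and (b), with $d=2$ and $\nu=(Q,-\wt Q)^{\mathsf T}$, give $D_j=0$ for all $j$.

Suppose that $N\ne\wt N$. By Lemma~\ref{lem:rank}, the vectors $(B_j(s),\wt B_j(s))$ span $\R^2$ for each $s\ne0$. By Lemma~\ref{lem:volterra}(c), both DFEs are concentrated at zero. Then $\phi_0^N=\phi_0^{\wt N}$, which contradicts Lemma~\ref{lem:peel}.

Thus $N=\wt N$, and the equations $D_j=0$ are those for $d=1$ and $\nu=Q-\wt Q$. Lemma~\ref{lem:rank}, with $\beta=1$ and $\wt\beta=0$, shows that for each $s\ne0$ some $B_j(s)$ is nonzero. So $Q-\wt Q$ is concentrated at zero. Its total mass is zero, and therefore $Q=\wt Q$.
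\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ref}]
The neutral SFS for $n\ge2K$ determines a history with at most $K$ constant pieces up to scale \cite[Theorem 11]{bs}. We may therefore assume that $N=\wt N$ is normalized and that $\Phi=\wt\Phi$. The regular measure $\nu=Q-\wt Q$ has total mass zero, and $D_0=0$ by Lemma~\ref{lem:volterra}(a).

If $N$ is constant, then $\kappa_j=0$ for $j\ge1$ and $B_0$ never vanishes, so Lemma~\ref{lem:volterra}(c) gives $\nu=0$. Assume that $N$ is nonconstant. It suffices to show that $\nu$ is fractional, since Lemmas~\ref{lem:volterra} and~\ref{lem:rank} then give $\nu=0$ as before.

We treat the negative side of zero; the positive side is the same. Collect the terms with integer exponents in the density of $\nu$ into one power series $g(s)$. We must show that $g=0$. In $D_0(-\varepsilon)=0$, treat the noninteger terms as in \eqref{eq:mono}, and integrate the Laurent series in $s$ of $\kappa_0(s,z)g(s)$ term by term. This gives
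\[
h_0(\varepsilon)+\sum_{l\ge1}\varepsilon^{\alpha_l}h_l(\varepsilon)+\rho(-\varepsilon)\log\varepsilon=0,
\qquad \rho(z)=\Res_{s=0}\,\kappa_0(s,z)g(s),
\]
where all the $h_l$ are holomorphic and single-valued on a punctured disc. Under $m$ continuations around zero, the last term changes by $2\pi im\rho(-\varepsilon)$, while the other terms stay bounded. Hence $\rho=0$. By \eqref{eq:chain2}, $\Res_{s=0}\,g(s)F_1(s,x)=0$ for all $x$.

Express $u_k$ by \eqref{eq:dual} and differentiate $n$ times at $x=0$. For every $n\ge0$, we obtain
\begin{equation}\label{eq:res}
\sum_k\Res_{s=0}\,\bigl[g(s)\,s^nA_k(s)M_{n,k}(s)\bigr]=0,\qquad
A_k=\frac{e^{s/4}a_kt_k}{\ell_k},\quad M_{n,k}=\langle y^ne^{-sy/2},\psi_k\rangle .
\end{equation}
Fix a small closed disc $|s|\le\delta$. On it, $s^{3k+3}A_k$ is holomorphic. By \eqref{eq:ak} and Lemma~\ref{lem:sph}, for large $k$ its modulus lies between two constant multiples of
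\[
\omega_k=e^{-\tau(k+1)(k+2)}k^{3/2}(k!\,\Lambda_k^2)^3 .
\]
Rodrigues' formula gives $\langle y^n,P_i\rangle=P_i(1)J(n,i)$, where
\[
J(n,i)=\frac{n!\,(n+1)!}{(n-i)!\,(n+i+3)!}\quad(i\le n),\qquad J(n,i)=0\quad(i>n).
\]

Suppose that $g$ vanishes at zero to a finite order $r\ge0$. Take $m$ large and $n=3m+2-r$. The terms of \eqref{eq:res} with $k<m$ have no pole. The term $k=m$ has a simple pole, and its residue has modulus at least $C^{-1}\omega_mm^{3/2}J(n,m)$.

Since $n\ge2m$, comparing consecutive values of $J$ in each argument shows that
\[
J(n+l,i)\le2^l\,3^{\max(m-i,0)}J(n,m)\qquad(l,i\ge0).
\]
Expand $e^{-sy/2}$ in powers of $y$, and expand $\psi_k$ by Lemma~\ref{lem:sph}(b). This gives $|M_{n,k}(s)|\le Ck^{3/2}J(n,m)$ for $k>m$ and $|s|=\delta$. By Cauchy's estimate, the terms with $k>m$ sum in modulus to at most
\[
C\,J(n,m)\sum_{k>m}\delta^{-3(k-m)}\omega_kk^{3/2}.
\]
As $\omega_{k+1}/\omega_k\le Ck^3e^{-2\tau k}$, this is $o(\omega_mm^{3/2}J(n,m))$, contradicting \eqref{eq:res}. Therefore $g=0$.
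\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Let $\mathcal B$ be the box of parameters. The series \eqref{eq:series} converges locally uniformly for $s\in U$ and for complex $\tau$ near the positive axis. By \eqref{eq:scale} and induction on the epochs, $w\phi_s^N$ is jointly analytic in $s$, the sizes and the durations, uniformly for $x\in[0,1]$. After integration against the components of the DFE, each $\gamma_{n,b}$ is therefore real analytic near $\mathcal B$.

The ring of germs of real-analytic functions along a compact semianalytic set is Noetherian \cite{frisch}. Apply this to $\mathcal B\times\mathcal B$ and the ideal generated by all the functions
\[
\gamma_{n,b}(\theta)\gamma_{2,1}(\wt\theta)-\gamma_{n,b}(\wt\theta)\gamma_{2,1}(\theta).
\]
For some $n_0$, the functions with $n\le n_0$ generate this ideal. If two models have the same SFS for one $n\ge n_0$, these generators vanish at their parameters. Then all the functions vanish there, and the spectra agree for every sample size. Both DFEs are fractional, so Theorem~\ref{thm:joint} applies.
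\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:folded}]
The folded spectra for all $n$ determine $\Phi(x)+\Phi(1-x)$ up to a factor. Normalize the histories and scale $\wt Q$ so that this factor is $1$. The masses of the two DFEs then agree, and $\Psi=\Phi-\wt\Phi$ is entire with $\Psi(x)+\Psi(1-x)=0$.

As in Lemma~\ref{lem:volterra}(a), $\Psi(x)=\int e^{zx}E_\varepsilon(z)\,dz+O(e^{\varepsilon|x|})$, where $E_\varepsilon$ is now supported in $(-\infty,0]$. The Paley--Wiener theorem shows that $E_\varepsilon(z)+e^{-z}E_\varepsilon(-z)=0$ for $|z|>\varepsilon$. The second term is zero for $z<0$, so $D_0=0$ there. Trivially $D_0=0$ for $z>0$.

Apart from $D_0=0$ and equality of the masses, the proofs of Theorems~\ref{thm:joint} and~\ref{thm:ref} use the data only to identify a history from neutral spectra. The folded neutral SFS does this, for histories with at most $K$ constant pieces, when $n\ge4K-2$ \cite[Theorem 12]{bs}.
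\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $s\in\operatorname{supp}Q$. For the history $N_T$ we have $a_k=e^{-T\mu_k}b_k$, where the numbers $b_k=\int(Me_{Ms}-e_s)v_k\,dx$ are bounded and do not depend on $T$.

We first show that $b_0>0$. Put $v=v_0$, $\sigma=-s$ and $h=xv'-v$. Since $v>0$ on $(0,1)$ and $\mu_0\ge2\ge\sigma$,
\[
h'=xv''=\sigma xv'-\frac{\mu_0v}{1-x}<\sigma h\qquad(0<x<1).
\]
As $h(0)=0$, this gives $h<0$, and hence $v''<0$. Testing the stationary form of \eqref{eq:pde} for size $M$ against $v$ yields
\[
\mu_0b_0=(M-1)\int_0^1we_{Ms}\,(-v'')\,dx>0 .
\]

Next, subtract from \eqref{eq:parts} its value at $x=1$, and use $e^{zx}-e^z=(1-e^z)w(x)e_z(x)$. This expresses each eigenfunction as a signed mixture of equilibrium spectra:
\[
u_k=\frac{e^{s/4}}{s^2\ell_k}\Bigl[\mu_k\int_0^1(1-e^{sy})e^{-sy/2}\psi_k(y)\,e_{sy}\,dy+(1-e^s)v_k'(1)\,e_s\Bigr].
\]
Substitution in \eqref{eq:series} gives
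\[
\phi_s^{N_T}=m_T(s)\,e_s+\int_0^1(1-e^{sy})e^{-sy/2}W_T(s,y)\,e_{sy}\,dy,
\qquad
W_T=\frac{e^{s/4}}{s^2}\sum_k\frac{e^{-T\mu_k}b_k\mu_k}{\ell_k}\psi_k(y).
\]
Let $T\to\infty$. Uniformly for $s\in\operatorname{supp}Q$ and $y\in[0,1]$, we have $m_T\to1$ and
\[
e^{T\mu_0}W_T\to\frac{e^{s/4}b_0\mu_0\psi_0(y)}{s^2\ell_0}.
\]
The limit is continuous and positive, since $\ell_0>0$ by \eqref{eq:dual}. Hence $m_T$ and $W_T$ are positive for large $T$. Also $1-e^{sy}\ge0$. Integrating against $Q$ therefore gives $\Phi=\int e_z\,\wt Q(dz)$ for a DFE $\wt Q$ on $[-2,0]$. For $\max\operatorname{supp}Q<z<0$, this DFE has the density
\[
(1-e^z)e^{-z/2}\int W_T(s,z/s)\,\frac{Q(ds)}{|s|}.
\]
This is an entire function of $z$, so $\wt Q$ is regular.
\end{proof}

\section{Discussion}\label{sec:disc}

Within the classes studied here, whether selection can imitate a piecewise-constant history depends on the nearly neutral part of the DFE. Among fractional DFEs no imitation is exact, however many epochs or selection classes are used. Once analytic densities reaching zero are allowed, a population decline can be reproduced exactly by a constant population.

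Theorem~\ref{thm:joint} compares two models in the same class, and this matters in applications. The true DFE in Theorem~\ref{thm:counter} is itself fractional, and only its competitor is not. An analysis without neutral sites therefore relies on its assumption about the DFE next to zero, and the SFS alone cannot always check that assumption. Theorem~\ref{thm:ref} shows that a neutral reference class makes the distinction between integer and noninteger exponents unnecessary.

The results have several limitations. Sites are independent, so linked selection is not covered. The duality \eqref{eq:dual} is specific to genic selection, and the proofs use both a piecewise-constant history and a bounded DFE. Untruncated gamma distributions are thus excluded. So are lognormal distributions, which are not regular at zero. We do not know whether Theorem~\ref{thm:ref} holds for all DFEs of bounded support.

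Finally, our theorems concern exact expected spectra, and the sample size in Corollary~\ref{cor:finite} is not explicit. A bound in terms of the numbers of epochs and selection classes, like the neutral bound $2K$ of \cite{bs}, remains to be found. Demographic estimation is already badly conditioned under neutrality \cite{terhorst,rosen}, and our use of analytic continuation gives no stability estimate. It would be valuable to determine which features of the history and of the DFE can be estimated accurately from a genome of finite length.

\end{document}
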